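\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\ol}{\overline}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}_n}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\angles}[1]{\left\langle #1 \right\rangle}

\begin{document}

\title{A short proof of accelerated rates for distributed optimization over time-varying networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

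\begin{abstract}
Rogozin, Lukoshkin, Gasnikov, Kovalev and Shulgin showed that an accelerated gradient method with multi-step gossip minimizes a smooth strongly convex sum over a time-varying network with $O(\sqrt{\kappa_g}\log(1/\eps))$ gradients per node, where $\kappa_g$ is the global condition number. We reprove their theorem, for the same algorithm and with the same explicit constants, by one potential inequality and one induction. The proof needs no inexact oracle and quotes no convergence result.
\end{abstract}

\section{Introduction}

This note concerns the problem
\begin{align}\label{eq:problem}
f(x) = \frac1n\sum_{i=1}^n f_i(x) \to \min_{x\in\R^d},
\end{align}
in which $f_i$ is known only to node $i$ of a network whose edges change with time. Node $i$ keeps its own vector $x_i$, and we write
\begin{align*}
\mX = (x_1 \ldots x_n)^\top\in\R^{n\times d},\qquad
F(\mX) = \sum_{i=1}^n f_i(x_i),\qquad
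\ol x = \frac1n\sum_{i=1}^n x_i,\qquad
\ol\mX = \one\ol x^\top .
\end{align*}
Norms are Euclidean for vectors and Frobenius for matrices. The map $\mX\mapsto\mX-\ol\mX$ is an orthogonal projection, and $\norm{\mX-\ol\mX}$ measures the disagreement of the nodes. The solution of \eqref{eq:problem} is $x^*$, and $\mX^* = \one(x^*)^\top$.

The method of Rogozin et al.\ \cite{rogozin2020} follows each accelerated gradient step by $T$ rounds of gossip. Its analysis has to close a loop. Small disagreement makes the averaged gradient accurate. Accurate gradients keep the trajectory bounded. On a bounded trajectory, a fixed number of gossip rounds restores small disagreement. We close the loop by showing that the iterates never leave one convex set.

\subsection{Related work}

The result reproved here is Theorem 3.3 of \cite{rogozin2020}. Its original proof builds an inexact oracle for $f$ in the sense of Devolder, Glineur and Nesterov \cite{devolder2013}, an approach related to \cite{jakovetic2014}. It then quotes a convergence theorem for such oracles from \cite{stonyakin2020} and two estimates of the step coefficients from \cite{stonyakin2020,devolder2013}. A further lemma bounds the trajectory. The stochastic extension \cite{rogozin2021} keeps this architecture and reproves the quoted convergence theorem for stochastic oracles. These are the two proofs for this algorithm that we know.

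Other algorithms combine acceleration and gossip differently. Examples are Mudag \cite{ye2023} for static graphs and the restarted method of \cite{dvinskikh2026} for slowly varying ones. The methods of \cite{kovalev2021,li2024} save a logarithmic factor in communication over time-varying graphs.

Several of our ingredients are known. The outer loop is the similar triangles method \cite{gasnikov2018}, and our potential is the usual one for accelerated methods \cite{bansal2019,daspremont2021}. Acceleration with additive gradient errors is analyzed in \cite{schmidt2011,cohen2018,vasin2021}, and spending part of the strong convexity to absorb such errors appears in \cite{devolder2013,vasin2021}. Network averages are treated as a perturbed centralized method in \cite{jakovetic2014,ye2023}, among others. From \cite{rogozin2020} we keep the observation that convex combinations preserve approximate consensus, and the triangle inequality estimate of the disagreement created by a gradient step.

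\subsection{Summary of contributions}

We give a self-contained proof of the theorem of \cite{rogozin2020}. It is shorter for two reasons.

First, we analyze a step with $f$ itself, with no model in between, and keep the whole remainder supplied by strong convexity (Lemma \ref{lem:step}). This remainder absorbs the gradient error and also dominates a multiple of the potential. The oracle construction and the quoted convergence theorem are then unnecessary. The errors enter with weights that telescope, so no estimate of their accumulation is needed either.

Second, every point at which a gradient is computed is a convex combination of the initial point and earlier outputs of the gossip subroutine. It is therefore enough to keep those outputs in a fixed convex set, which controls disagreement and distance to the solution together. This replaces the separate estimate of the trajectory.

The argument also justifies the constant $2$ in the number of iterations, which the estimate used in \cite{rogozin2020} narrowly misses (see Section \ref{sec:result}).

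\section{Potential function framework}\label{sec:potential}

This section involves no network. It treats one accelerated step in $\R^d$ with an arbitrary error in the gradient.

\subsection{Preliminaries}

Let $0<4\mu\le L$ and $q=\sqrt{\mu/L}\le 1/2$. Let $f$ be $2\mu$-strongly convex and $L$-smooth, so that
\begin{align}\label{eq:two_sided}
\mu\norm{z-y}^2 \le f(z)-f(y)-\angles{\nabla f(y),z-y} \le \frac L2\norm{z-y}^2
\qquad\text{for all } y,z\in\R^d.
\end{align}
Starting from $A_0=0$, define $\alpha_{k+1}>0$, $A_{k+1}$ and $B_k$ by
\begin{align}\label{eq:coefs}
B_k = 1+\mu A_k,\qquad A_{k+1}=A_k+\alpha_{k+1},\qquad L\alpha_{k+1}^2=A_{k+1}B_k .
\end{align}
In particular $A_1=1/L$. Put $\theta_k=\alpha_{k+1}/A_{k+1}\in(0,1]$ and $\rho_k=1-q^2\theta_k/2\in(0,1)$. We need two facts:
\begin{align}\label{eq:coef_facts}
\frac{\alpha_{k+1}}{B_{k+1}}\le\frac1{\sqrt{L\mu}},\qquad\qquad (1-\theta_k)\rho_k\le e^{-q}.
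\end{align}
The first holds because $L\mu\alpha_{k+1}^2=\mu A_{k+1}B_k\le B_{k+1}^2$. For the second, $\theta_k^2=B_k/(LA_{k+1})\ge q^2(1-\theta_k)$, so $(\theta_k+q^2/2)^2\ge\theta_k^2+q^2\theta_k\ge q^2$. Since $1-\theta\le e^{-\theta-\theta^2/2}$ on $[0,1]$, this gives
\begin{align*}
(1-\theta_k)\rho_k\le e^{-\theta_k-(\theta_k^2+q^2\theta_k)/2}\le e^{-\theta_k-q^2/2}\le e^{-q}.
\end{align*}

\subsection{One step with a gradient error}

Fix $k$ and abbreviate $A_k,B_k,A_{k+1},B_{k+1},\alpha_{k+1},\theta_k$ to $A,B,A_+,B_+,\alpha,\theta$.

\begin{lemma}\label{lem:step}
Let $f$ satisfy \eqref{eq:two_sided}, with minimizer $0$ and $f(0)=0$. Given $x,u,\xi\in\R^d$, define $y,u_+,x_+$ by
\begin{align}\label{eq:step}
y=(1-\theta)x+\theta u,\qquad
B_+u_+=Bu+\alpha\mu y-\alpha(\nabla f(y)+\xi),\qquad
x_+=(1-\theta)x+\theta u_+ .
\end{align}
Then $\Phi=Af(x)+\frac B2\norm{u}^2$ and $\Phi_+=A_+f(x_+)+\frac{B_+}2\norm{u_+}^2$ satisfy
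\begin{align*}
\Phi_+\le\rho_k\Phi+\frac{3\alpha}{2\mu}\norm{\xi}^2 .
\end{align*}
\end{lemma}

\begin{proof}
Introduce
\begin{align*}
S=(1-\theta)\norm{x}^2+\theta\norm{u}^2=\norm{y}^2+\theta(1-\theta)\norm{x-u}^2 .
\end{align*}
The second expression shows that $\norm{y}^2\le S$ and, as $x-y=\theta(x-u)$, that $\alpha S=\alpha\norm{y}^2+A\norm{x-y}^2$.

Combine the upper bound in \eqref{eq:two_sided} at $z=x_+$, with weight $A_+$, and the lower bound at $z=x$ and $z=0$, with weights $A$ and $\alpha$. Since $A_+x_+-Ax=\alpha u_+$, $x_+-y=\theta(u_+-u)$ and $LA_+\theta^2=B$, the result is
\begin{align*}
A_+f(x_+)-Af(x)\le\alpha\angles{\nabla f(y),u_+}+\frac B2\norm{u_+-u}^2-\alpha\mu S .
\end{align*}
Substitute $\alpha\nabla f(y)=Bu-B_+u_++\alpha(\mu y-\xi)$. The terms in $\angles{u,u_+}$ cancel, and $B_+=B+\alpha\mu$ leaves
\begin{align*}
\frac{\Phi_+-\Phi}{\alpha}
\le\angles{\mu y-\xi,u_+}-\frac\mu2\norm{u_+}^2-\mu S
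\le\frac{\norm{\mu y-\xi}^2}{2\mu}-\mu S
\le\frac{3}{2\mu}\norm{\xi}^2-\frac\mu4S .
\end{align*}
Here we maximized over $u_+$, and then used $\norm{a-b}^2\le\frac32\norm{a}^2+3\norm{b}^2$ and $\norm{y}^2\le S$. Finally, $f(x)\le\frac L2\norm{x}^2$ and $B\le LA_+\theta$ give $\Phi\le\frac12LA_+S$. Hence $\frac14\alpha\mu S\ge\frac12q^2\theta\,\Phi=(1-\rho_k)\Phi$, and the lemma follows.
\end{proof}

\section{Algorithm and results}

Algorithm \ref{alg:main} is the method of \cite{rogozin2020}, written with the coefficients \eqref{eq:coefs}.

\begin{algorithm}[H]
\caption{Accelerated gradient method with gossip \cite{rogozin2020}}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\mX^0=\mU^0$ with equal rows, constants $L,\mu$, number of rounds $T$
\FOR{$k=0,1,2,\ldots$}
\STATE $\mY^{k+1}=(1-\theta_k)\mX^k+\theta_k\mU^k$
\STATE\label{line:gradient} $\displaystyle\mV^{k+1}=\frac{B_k\mU^k+\alpha_{k+1}\mu\mY^{k+1}}{B_{k+1}}-\frac{\alpha_{k+1}}{B_{k+1}}\nabla F(\mY^{k+1})$
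\STATE $\mU^{k+1}=\mathrm{Consensus}(\mV^{k+1},T)$
\STATE $\mX^{k+1}=(1-\theta_k)\mX^k+\theta_k\mU^{k+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Consensus}

Communication round $t$ multiplies the current matrix on the left by a mixing matrix $\mW^t$. The call $\mathrm{Consensus}(\mV,T)$ applies the next $T$ rounds to $\mV$.

\begin{assumption}\label{assum:mixing}
There are an integer $\tau\ge1$ and $\lambda\in(0,1)$ such that the following hold.
\begin{itemize}
\item $[\mW^t]_{ij}=0$ if $i\ne j$ are not adjacent in round $t$.
\item $\mW^t\one=\one$ and $\one^\top\mW^t=\one^\top$ for all $t\ge0$.
\item $\norm{\mW^{t+\tau-1}\cdots\mW^t\mX-\ol\mX}\le(1-\lambda)\norm{\mX-\ol\mX}$ for all $t\ge0$ and all $\mX$.
\end{itemize}
\end{assumption}

Thus, when $\tau$ divides $T$, the output $\mU=\mathrm{Consensus}(\mV,T)$ satisfies
\begin{align}\label{eq:gossip}
\ol u=\ol v,\qquad \norm{\mU-\ol\mU}\le e^{-\lambda T/\tau}\norm{\mV-\ol\mV}.
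\end{align}

\subsection{Complexity result}\label{sec:result}

\begin{assumption}\label{assum:functions}
Each $f_i$ is $\mu_i$-strongly convex and has an $L_i$-Lipschitz gradient, where $\mu_i,L_i>0$.
\end{assumption}

Let $\mu_g=\frac1n\sum_i\mu_i$, $L_g=\frac1n\sum_iL_i$, $L_l=\max_iL_i$ and $\kappa_g=L_g/\mu_g$. As in \cite{rogozin2020}, the algorithm is run with
\begin{align*}
L=2L_g,\qquad \mu=\mu_g/2 .
\end{align*}
Then $f$ satisfies \eqref{eq:two_sided} and $1/q=2\sqrt{\kappa_g}$. With $R=\norm{\ol u^0-x^*}$ and $G=\norm{\nabla F(\mX^*)}$, the constants of \cite{rogozin2020} for accuracy $\eps>0$ are
\begin{gather*}
\delta'=\frac{n\eps}{32}\,\frac{\mu_g^{3/2}}{L_g^{1/2}L_l^2},\qquad
\sqrt D=\left(\frac{2L_l}{\sqrt{L\mu}}+1\right)\sqrt{\delta'}
+\frac{L_l\sqrt n}{\mu}\left(R^2+\frac{8\delta'}{\sqrt{L\mu}}\right)^{1/2}+\frac{2G}{\sqrt{L\mu}},\\
D_1=\frac{L_l}{L_g^{1/2}\mu_g}\left[8\sqrt2\,L_lR\,\kappa_g^{3/4}+\frac{4\sqrt2\,G}{\sqrt n}\,\kappa_g^{1/4}\right],\qquad
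D_2=\frac{L_l}{L_g^{1/2}\mu_g}\left[3\sqrt{\mu_g}+4\sqrt{2n}\,\kappa_g^{1/4}\right].
\end{gather*}
The counts $N$ and $T/\tau$ below are rounded up to nonnegative integers. As in \cite{rogozin2020}, the formulas do not display the rounding.

\begin{theorem}[{\cite[Theorem 3.3]{rogozin2020}}]\label{th:main}
Let Assumptions \ref{assum:mixing} and \ref{assum:functions} hold and let $\eps>0$. Run Algorithm \ref{alg:main} with either
\begin{align}\label{eq:T}
T=\frac{\tau}{2\lambda}\log\frac{D}{\delta'}
\qquad\text{or}\qquad
T=\frac\tau\lambda\log\left(\frac{D_1}{\sqrt\eps}+D_2\right).
\end{align}
After
\begin{align}\label{eq:N}
N=2\sqrt{\frac{L_g}{\mu_g}}\,\log\frac{2L_gR^2}{\eps}
\end{align}
iterations, each costing one gradient per node, we have
\begin{align*}
f(\ol x^N)-f(x^*)\le\eps,\qquad \norm{\mX^N-\ol\mX^N}^2\le\delta' .
\end{align*}
In particular, this accuracy is reached in
\begin{align*}
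N_{tot}=2\sqrt{\frac{L_g}{\mu_g}}\,\frac\tau\lambda\,\log\left(\frac{2L_gR^2}{\eps}\right)\log\left(\frac{D_1}{\sqrt\eps}+D_2\right)
\end{align*}
communication rounds.
\end{theorem}

The proof is in Appendix \ref{app:proof}. Three details matter when the statement is compared with \cite{rogozin2020}.
\begin{itemize}
\item The display for $N$ in that theorem has $R^2/(2\eps L_g)$ under the logarithm. This is a misprint: multiplying all $f_i$ and $\eps$ by a large constant leaves the iterates unchanged but would make $N$ negative. Formula \eqref{eq:N} is the one used in its proof and in its $N_{tot}$.
\item There, $T$ is the first value in \eqref{eq:T}, and $N_{tot}$ is obtained by bounding it by the second. That computation drops a factor $2$ in the term with $G$. We show that each value suffices.
\item The original proof uses the rate $(1+q/2)^{-2}$ per step. This exceeds $e^{-q}$, so for small $\eps$ it yields \eqref{eq:N} only with a leading constant larger than $2$. (The constant in \cite{rogozin2021} is $3$.) The factor $\rho_k$ in Lemma \ref{lem:step} makes up the difference.
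\end{itemize}

\section{Conclusion}

The guarantee of \cite{rogozin2020} follows from a potential inequality for the averages and an invariant convex set for the iterates. The proof uses only that $f$ is $\mu_g$-strongly convex and $L_g$-smooth, and that every $\nabla f_i$ is $L_l$-Lipschitz with $L_l\ge L_g$. The theorem therefore remains true when the $f_i$ are nonconvex and $\mu_g,L_g$ are the constants of $f$ itself, which is the setting of \cite{ye2023} for static graphs.

\appendix

\section{Proof of Theorem \ref{th:main}}\label{app:proof}

The algorithm commutes with translations, so we may take $x^*=0$ and $f(x^*)=0$. If $\eps\ge LR^2$, then $N=0$, and $\mX^0$ has equal rows and $f(\ol x^0)\le LR^2/2\le\eps$. From now on $\eps<LR^2$, so $N\ge1$.

\subsection{Number of consensus iterations}

Put
\begin{align*}
\Delta=\left(1+\frac{L_l}{\sqrt{L\mu}}\right)\sqrt{\delta'}+\frac{L_l\sqrt n\,R}{\mu}+\frac{G}{\sqrt{L\mu}} .
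\end{align*}
Comparing term by term gives $\Delta\le\sqrt D$. Also $\Delta\le(D_1/\sqrt\eps+D_2)\sqrt{\delta'}$, because the last two terms of $\Delta$ add up to exactly $D_1\sqrt{\delta'/\eps}$, while $1+L_l/\sqrt{L\mu}\le3L_l/\sqrt{L_g\mu_g}\le D_2$. So both values in \eqref{eq:T} satisfy
\begin{align}\label{eq:T_enough}
e^{-\lambda T/\tau}\Delta\le\sqrt{\delta'} .
\end{align}

\subsection{Outer loop}

Let $\Phi_k=A_kf(\ol x^k)+\frac{B_k}2\norm{\ol u^k}^2$ and $P_k=\rho_0\cdots\rho_{k-1}\le1$, with $P_0=1$. Consider the convex set
\begin{align*}
\cK=\left\{\mX\in\R^{n\times d}:\ \norm{\mX-\ol\mX}\le\sqrt{\delta'},\ \ \norm{\ol x}\le R/q\right\}.
\end{align*}
We prove by induction that, for all $k\ge0$,
\begin{align}\label{eq:invariant}
\mX^k,\mU^k\in\cK\qquad\text{and}\qquad \Phi_k\le\frac{P_kR^2}{2}+\frac{A_k\eps}{8}.
\end{align}
For $k=0$ this holds because $\mX^0=\mU^0$ has equal rows of norm $R$ and $\Phi_0=R^2/2$. Suppose it holds for $k$. Then $\mY^{k+1}\in\cK$ by convexity.

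\emph{The potential.} Gossip preserves averages, so the averaged iterates perform the step \eqref{eq:step} with
\begin{align*}
\xi=\frac1n\sum_{i=1}^n\left(\nabla f_i(y_i^{k+1})-\nabla f_i(\ol y^{k+1})\right),\qquad
\norm{\xi}^2\le\frac{L_l^2}{n}\norm{\mY^{k+1}-\ol\mY^{k+1}}^2\le\frac{L_l^2\delta'}{n}\le\frac{\mu\eps}{16}.
\end{align*}
Lemma \ref{lem:step} gives $\Phi_{k+1}\le\rho_k\Phi_k+\alpha_{k+1}\eps/8$, which implies the bound on $\Phi_{k+1}$ in \eqref{eq:invariant}.

\emph{The average of $\mU^{k+1}$.} By that bound and $\eps<LR^2$,
\begin{align*}
B_{k+1}\norm{\ol u^{k+1}}^2\le2\Phi_{k+1}\le(1+LA_{k+1})R^2\le B_{k+1}R^2/q^2 .
\end{align*}

\emph{The disagreement of $\mU^{k+1}$.} The first fraction in line \ref{line:gradient} of Algorithm \ref{alg:main} is a convex combination of $\mU^k$ and $\mY^{k+1}$, so it lies in $\cK$. Moreover $\norm{\nabla F(\mY^{k+1})}\le G+L_l\norm{\mY^{k+1}}$ and $\norm{\mY^{k+1}}\le\sqrt{\delta'}+\sqrt n\,R/q$. The first inequality in \eqref{eq:coef_facts} and $q\sqrt{L\mu}=\mu$ now give
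\begin{align*}
\norm{\mV^{k+1}-\ol\mV^{k+1}}\le\sqrt{\delta'}+\frac{G+L_l\left(\sqrt{\delta'}+\sqrt n\,R/q\right)}{\sqrt{L\mu}}=\Delta .
\end{align*}
By \eqref{eq:gossip} and \eqref{eq:T_enough}, $\norm{\mU^{k+1}-\ol\mU^{k+1}}\le\sqrt{\delta'}$.

Hence $\mU^{k+1}\in\cK$, and $\mX^{k+1}\in\cK$ by convexity. This proves \eqref{eq:invariant}.

\subsection{Completing the proof}

Since $\mX^N\in\cK$, we have $\norm{\mX^N-\ol\mX^N}^2\le\delta'$. Next, $A_1=1/L$ and $A_k/A_{k+1}=1-\theta_k$, so the second inequality in \eqref{eq:coef_facts} yields
\begin{align*}
\frac{P_N}{A_N}=L\rho_0\prod_{k=1}^{N-1}(1-\theta_k)\rho_k\le Le^{-q(N-1)} .
\end{align*}
The choice \eqref{eq:N} ensures $LR^2e^{-qN}\le\eps$. Using \eqref{eq:invariant} and $q\le1/2$, we conclude that
\begin{align*}
f(\ol x^N)\le\frac{\Phi_N}{A_N}\le\frac{LR^2}{2}e^{-q(N-1)}+\frac\eps8\le\left(\frac{\sqrt e}{2}+\frac18\right)\eps<\eps .
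\end{align*}
The run uses $NT$ communication rounds, which is $N_{tot}$ for the second value in \eqref{eq:T}. \qed

\end{document}
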